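# Must the trees see the test nodes? A sharp label-rate threshold for boosted smoothing on graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When boosted trees are trained through a graph smoother, the gradient of the loss is nonzero on unlabeled nodes. EBBS fits its trees to this gradient on every node and converges. BGNN fits them on the training nodes alone, and the effect of that choice on convergence has been unknown. We determine this effect for Laplacian smoothing, squared loss, and a random split that labels each node with probability $p$. For low-leverage tree classes and small learning rates, training-only boosting converges on all weighted graphs of maximum degree $\Delta$ if and only if
$$p\ \ge\ 1-\frac1{\sqrt{\Delta-1}}.$$
Below this rate there are noiseless problems on which the training loss grows exponentially, for every tree depth and every learning rate in $(0,1]$. For unweighted graphs the critical rate is $1-\Theta(\Delta^{-1/2})$. The instability arises because the split overweights each node's influence on itself. Rescaling that one term restores linear convergence on every graph and at every label rate, with trees that are still fitted only on training nodes.

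## 1 Introduction

Boosted trees are a standard choice for tabular data, and smoothing along edges is a standard way to exploit a graph. Two methods train such a combination end to end. BGNN (Ivanov & Prokhorenkova, 2021) feeds the ensemble into a graph neural network. EBBS (Chen et al., 2022) feeds it into a fixed propagation operator. In both, the base prediction at a test node affects the final predictions at nearby training nodes, so test nodes have pseudo-residuals even though they have no labels.

Chen et al. stress that the weak learners have to be fitted to these test-node residuals. They observe that BGNN omits them, so that one of its boosting steps could increase the loss. But an occasional uphill step does not rule out convergence. Moreover, if the training nodes are a large random sample, one might expect a tree fitted on them to be almost the tree fitted on all nodes. We therefore ask: *when are the test-node residuals actually needed?*

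The sampling intuition fails because the same sample is used twice, once to create the residuals and once to fit them. This produces a bias that does not shrink as the graph grows. We show that the bias defines a critical label rate for each graph, and we find the largest value of this rate for every degree bound. For example, a 60% training split is above the critical rate of every weighted graph of maximum degree seven, at every smoothing strength, but it permits divergence at degree eight. We then remove the bias with a diagonal correction.

## 2 Background

Let $\mathcal G$ be an undirected graph on $n$ nodes with weights $a_{ij}\ge0$ and Laplacian $L$. *Degree* always means number of neighbors. For $\lambda>0$ put
$$Q\triangleq I+\lambda L,\qquad P\triangleq Q^{-1},\qquad S\triangleq\operatorname{diag}(P_{11},\dots,P_{nn}),\qquad \kappa\triangleq\|Q\|.$$
Norms are Euclidean or spectral. The matrix $P$ is symmetric and doubly stochastic, and $\kappa^{-1}I\preceq P\preceq I$.

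The graph, the features and the labels $y\in\mathbb R^n$ are fixed. Each node joins the training set independently with probability $p\in(0,1)$, and $q\triangleq1-p$. The diagonal $0/1$ matrix $M$ records the training set, which is drawn once. A base predictor $f\in\mathbb R^n$ has loss and pseudo-residual
$$\ell(f)\triangleq\tfrac12\|M(Pf-y)\|^2,\qquad g\triangleq-\nabla\ell(f)=PM(y-Pf).$$

### 2.1 Boosting with and without Test Nodes

A tree structure $\tau$ determines the subspace $\mathcal H_\tau\subseteq\mathbb R^n$ of functions that are constant on its leaves. More generally, let $\mathcal H=\bigcup_\tau\mathcal H_\tau$ be any finite union of subspaces chosen before the split. Boosting starts at $f^{(0)}=0$ and sets $f^{(t+1)}=f^{(t)}+\eta h^{(t)}$, with a constant learning rate $\eta$.

EBBS chooses $h^{(t)}\in\mathcal H$ to minimize $\|g^{(t)}-h\|$. We call the training-only alternative *masked boosting*:
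$$h^{(t)}\in\arg\min_{h\in\mathcal H}\|M(g^{(t)}-h)\|.\tag{1}$$
Ties are broken arbitrarily. This isolates one difference between BGNN and EBBS, since the propagation operator has no trainable parameters.

Let $\mathcal V=\operatorname{span}\mathcal H$ have dimension $d$, and let $\Pi$ denote orthogonal projection. We use
$$\Gamma\triangleq\min_{0\ne x\in\mathcal V}\max_\tau\frac{\|\Pi_{\mathcal H_\tau}x\|}{\|x\|},\qquad \nu\triangleq\max_{0\neq x\in\mathcal V}\frac{\|x\|_\infty^2}{\|x\|^2}.$$
Here $\Gamma>0$ is the minimum cosine angle of Lu & Mazumder (2020), taken within $\mathcal V$, and $\nu$ is the largest leverage of a node. If features are binned and each occupied cell holds at least $b$ nodes, then $\nu\le1/b$. Small $\nu$ is the regime in which the training set is representative for the model class.

### 2.2 Prior Analyses of Boosting on Graphs

Convergence proofs for boosting require the weak learner to be aligned with a descent direction of the loss. This holds for iid data (Lu & Mazumder, 2020; Zozoulenko et al., 2026) and for graphs (Oono & Suzuki, 2020; Chen et al., 2022). Rule (1) provides no such alignment. Chen et al. (2026) study the effect of the labeled fraction on statistical error, which is a separate issue from stability.

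Wang et al. (2022) showed that averaging over random label splits brings out the diagonal of $P$. Their setting resamples the split and yields an objective to minimize, whereas ours yields a nonsymmetric linear system. Divergence caused by fitting under the wrong weighting is familiar from temporal-difference learning (Tsitsiklis & Van Roy, 1997). Greedy methods for nonsymmetric systems are studied by Cancès et al. (2012) and Harks (2026). To our knowledge, no earlier work identifies a label-rate threshold for boosting on graphs.

## 3 From Masked Gradients to a Critical Label Rate

### 3.1 The Mean Update

Rule (1) sees only $Mg=MPM(y-Pf)$. An off-diagonal entry of $P$ survives the two masks with probability $p^2$, while a diagonal entry survives with probability $p$. Hence
$$\mathbb E[MPMP]=pB,\qquad B\triangleq(pP+qS)P.\tag{2}$$
The corresponding matrix for EBBS is $\mathbb E[PMP]=pP^2$, which is positive definite. In contrast, writing $z=Px$,
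$$x^\top Bx=p\|z\|^2+q\,z^\top SQz,\tag{3}$$
and the last term can be negative. We define
$$\mu\triangleq\min_{\|z\|=1}z^\top SQz,\qquad \gamma\triangleq p+q\mu,\qquad p_c(\mathcal G,\lambda)\triangleq1-\frac1{\max\{1,\,1-\mu\}}.$$
Then $\gamma>0$ exactly when $p>p_c$, and $\gamma<0$ exactly when $p<p_c$. On vertex-transitive graphs $S$ is a multiple of $I$, so $p_c=0$.

### 3.2 A Spanning-Forest Form of the Bias

Although $\|Q\|$ is unbounded in $\lambda$, the negative part of $SQ$ is bounded. Put $w_{ij}=\lambda a_{ij}$ and $T_{ij}\triangleq w_{ij}(P_{ii}-P_{ij})$. We show in the supplementary that
$$z^\top SQz=\|z\|^2-z^\top Tz+\sum_{\{i,j\}}w_{ij}P_{ij}(z_i-z_j)^2,\tag{4}$$
where the sum is over edges.

By Wilson's algorithm (Wilson, 1996), $T_{ij}$ is the probability that $j$ is the parent of $i$ in a random rooted spanning forest with edge weights $w$. Thus $T+T^\top$ is the mean adjacency matrix of a forest. Forests of maximum degree $\Delta$ have spectral radius at most $2\sqrt{\Delta-1}$, which explains the form of the threshold. The proofs use only elementary properties of $T$.

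### 3.3 Correcting the Self-Influence

Equation (2) suggests multiplying the diagonal of $P$ by $p$ in the backward pass, because
$$\mathbb E[M(P-qS)M]=p^2P.$$
This is inverse-probability weighting, in the form used for covariance estimation with missing entries (Lounici, 2014).

> **Algorithm 1: Corrected masked boosting**
>
> Initialize $f^{(0)}=0$. For $t=0,1,\dots$:
> 1. Compute $g^{(t)}=(P-qS)M(y-Pf^{(t)})$.
> 2. Fit $h^{(t)}$ on the training nodes via (1).
> 3. Set $f^{(t+1)}=f^{(t)}+\eta h^{(t)}$.

## 4 Convergence Analysis of Masked Boosting

We first show that $p_c$ governs the actual random, nonlinear iteration, and then compute its worst-case value. All proofs are in the supplementary.

**Theorem 1.** *Let $p>p_c(\mathcal G,\lambda)$. There are $\eta_0,C>0$, depending only on $d$, $\Gamma$ and $\gamma/\kappa^2$, for which the following holds with probability at least $1-4d\exp\!\big(-p^2\gamma^2/(128\kappa^4\nu)\big)$. There is $f^\dagger\in\mathcal V$ such that masked boosting with any $\eta\in(0,\eta_0]$ satisfies*
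$$\|f^{(t)}-f^\dagger\|\le C\exp\!\Big(-\frac{\gamma\Gamma^2\eta t}{36\kappa^2}\Big)\|f^\dagger\|.$$
*Moreover, $\|f^\dagger-f\|\le\frac{2\kappa^2}{p\gamma}\|M(y-Pf)\|$ for every $f\in\mathcal V$. In particular, if $y=Pf^*$ with $f^*\in\mathcal V$, then $f^\dagger=f^*$.*

**Remark 1.** The dependence on leverage cannot be dropped. Take a single edge, so that $p_c=0$, and the single weak learner $x=(1,-2P_{11}/P_{12})$. If only node 1 is labeled, then $x^\top MPMPx=-P_{11}^2$, and the iteration is unstable for every $\eta>0$.

For the converse, call a tree *admissible* if its leaf values are the training means of $g$ and it fits $g$ on the training nodes at least as well as the best stump. Optimal trees and greedily grown CART trees of any positive depth are admissible.

**Theorem 2.** *Let $p<p_c(\mathcal G,\lambda)$. One can add finitely many disjoint weighted paths to $\mathcal G$, assign one real feature, and choose labels $y=Pf^*$ with $f^*$ a function of that feature, so that the following holds for some $c,C>0$. On $K$ disjoint copies of this instance, with probability at least $1-Ce^{-cK}$, every run of masked boosting with admissible trees and $\eta\in(0,1]$ satisfies*
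$$\ell(f^{(t)})\ \ge\ cK(1+c\eta)^t\qquad\text{for all }t\ge0.$$
*On the same event, EBBS drives $\ell$ to zero at a linear rate.*

**Remark 2.** The added paths do not change $p_c$. The quantities $d,\Gamma,\kappa$ do not depend on $K$, and $\nu\le1/K$. So the divergence occurs with arbitrarily small leverage. The paths are needed only because the learners are trees. For one linear learner $x$ with $x^\top Bx<0$, copies of $\mathcal G$ itself suffice, by (2) and the law of large numbers.

**Theorem 3.** *For every $\Delta\ge2$ and $\lambda>0$, the supremum of $p_c(\mathcal G,\lambda)$ over weighted graphs of maximum degree at most $\Delta$ equals*
$$1-\frac1{\sqrt{\Delta-1}}.$$
*It is not attained when $\Delta\ge3$. The supremum over unweighted graphs of maximum degree at most $\Delta$ and all $\lambda>0$ is $1-(2+o(1))/\sqrt\Delta$ as $\Delta\to\infty$.*

Since paths have degree at most two, the three theorems combine as follows.

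**Corollary 1.** *Fix $\Delta\ge2$ and $\lambda>0$. If $p\ge1-1/\sqrt{\Delta-1}$, then Theorem 1 applies to every weighted graph of maximum degree at most $\Delta$. For every smaller $p$, there are such graphs on which masked tree boosting diverges as in Theorem 2.*

The correction removes the threshold, and it also removes the need for a small learning rate.

**Theorem 4.** *For every graph, $\lambda>0$ and $p\in(0,1)$, the following holds with probability at least $1-\sqrt\nu-4d\exp\!\big(-p^4\Gamma^2/(12800\kappa^4\nu)\big)$. There is $f^\ddagger\in\mathcal V$ such that Algorithm 1 with any $\eta\in(0,1]$ satisfies*
$$\|P(f^{(t)}-f^\ddagger)\|^2\le\Big(1-\frac{\eta p\Gamma^2}{3\kappa^2}\Big)^t\|Pf^\ddagger\|^2,$$
*and*
$$\|Pf^\ddagger-y\|^2\le\Big(1+\frac{2\kappa^2\sqrt\nu}{p^4}\Big)\min_{f\in\mathcal V}\|Pf-y\|^2.$$

**Remark 3.** The last bound measures error on all nodes, including the test nodes, and it makes no assumption on $y$.

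## 5 An Unweighted Example

The instability does not require extreme edge weights. Take an unweighted star on $n_1$ nodes and a disjoint clique on $n_2$ nodes. Let one binary feature mark the hub of the star and one node of the clique.

**Proposition 1.** *In each case below there are labels $y=Pf^*$, $f^*\in\mathcal V$, with the following property. On $K$ copies of the instance, with probability tending to one as $K\to\infty$, masked boosting with stumps has exponentially growing loss for every $\eta>0$.*

1. *$\lambda=2$, $p=0.6$, $n_1=1000$ and $n_2=1100$.*
2. *$\lambda>0$ and $a>4(1+\lambda)/\lambda$ are fixed, $\Delta$ is large, $\frac12\le p\le1-a/\sqrt\Delta$, $n_2=\Delta+1$ and $n_1=n_2-\lceil2\sqrt\Delta/\lambda\rceil$.*

The first case uses the values of $\lambda$ and $p$ from most of the EBBS experiments, with exact propagation. Its growth rate is only about $10^{-6}\eta$ per round, so a short run would not reveal it. The second case, together with Theorems 1 and 3, places the critical *unlabeled* fraction for trees on unweighted graphs between $(2-o(1))/\sqrt\Delta$ and $(4+o(1))/\sqrt\Delta$.

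## 6 Discussion

Dropping the test-node residuals adds the term $qSP$ to the mean update. For low-leverage classes, this term cannot cause instability at small learning rates on paths, cycles or vertex-transitive graphs. With large enough degrees it can do so at any fixed label rate. One can avoid the problem by fitting on all nodes, as EBBS does, or by correcting the diagonal.

The analysis is limited to squared loss and fixed propagation. Theorem 1 assumes that (1) is solved exactly, and its $\eta_0$ is not explicit. For unweighted graphs the constant $2$ is exact over arbitrary weak learners, by Remark 2, but we have not closed the gap between $2$ and $4$ for trees.

# Supplementary Materials

## S1 Coordinates and Intermediate Results

Let the columns of $U$ be a basis of $\mathcal V$, and write $f^{(t)}=U\theta_t$ and $h^{(t)}=Uv_t$. Set $R=P$ for masked boosting and $R=P-qS$ for Algorithm 1. Define
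$$N=U^\top MU,\qquad A=U^\top MRMPU,\qquad r_t=U^\top Mg^{(t)}.$$
When $A$ is invertible, put $\bar\theta=A^{-1}U^\top MRMy$ and $e_t=\bar\theta-\theta_t$. Then
$$r_t=Ae_t,\qquad e_{t+1}=e_t-\eta v_t.\tag{5}$$

The *gain* of $h=Uv$ is $\|Mg\|^2-\|M(g-h)\|^2=2v^\top r-v^\top Nv$. If $N\succ0$ and $v$ is the least-squares fit within a subspace, its gain equals
$$v^\top r=v^\top Nv=\max_u\frac{(u^\top r)^2}{u^\top Nu},\tag{6}$$
where $u$ ranges over the nonzero vectors of that subspace. Multiplying $A,N,r$ by a common positive number does not change the iteration.

We use three lemmas. The first controls the random split.

**Lemma 1.** *Let $U$ have orthonormal columns and let $\tilde U\in\{U,PU\}$. Let $R$ be symmetric and entrywise nonnegative, with row sums at most one. Then $X=U^\top MRM\tilde U$ satisfies*
$$\Pr(\|X-\mathbb EX\|\ge s)\le2d\,e^{-s^2/(32\nu)}.$$

*Proof.* We use the matrix bounded-differences inequality (Tropp, 2012, Corollary 7.5). Let $H$ be a symmetric $d'\times d'$ matrix function of independent variables. Suppose that every change $D$ in $H$ caused by altering variable $k$ satisfies $D^2\preceq V_k$, for a fixed matrix $V_k$. Then
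$$\Pr(\lambda_{\max}(H-\mathbb EH)\ge s)\le d'\exp\!\big(-s^2/(8\|\textstyle\sum_kV_k\|)\big).$$

The rows $u_i,\tilde u_i$ of $U,\tilde U$ have squared norm at most $\nu$, because $P$ is stochastic. Also $\|\tilde U\|\le1$. Write $\xi_i=M_{ii}$. Switching $\xi_k$ from $0$ to $1$ changes $X$ by
$$D_k=u_ka^\top+b\tilde u_k^\top,\qquad a=R_{kk}\tilde u_k+\sum_{j\ne k}R_{kj}\xi_j\tilde u_j,\qquad b=\sum_{i\ne k}R_{ki}\xi_iu_i.\tag{7}$$
We have $\|a\|^2,\|b\|^2\le\nu$. Cauchy–Schwarz gives $bb^\top\preceq\sum_iR_{ki}u_iu_i^\top$, and the analogous bound for $a$. Therefore
$$D_kD_k^\top\preceq2\nu\Big(u_ku_k^\top+\sum_iR_{ki}u_iu_i^\top\Big),\qquad D_k^\top D_k\preceq2\nu\Big(\tilde u_k\tilde u_k^\top+\sum_jR_{kj}\tilde u_j\tilde u_j^\top\Big).$$
Each right side is deterministic and sums over $k$ to at most $4\nu I$. Apply the inequality to $H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. ∎

The second lemma applies the standard Lyapunov argument for best-response dynamics (compare Hofbauer & Sorin, 2006). We include its proof for completeness.

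**Lemma 2.** *Given $d$ and $\alpha,\Gamma_0\in(0,1]$, there are $\eta_0,C>0$ with the following property. Let $A\in\mathbb R^{d\times d}$ satisfy $\|A\|\le3$ and $v^\top Av\ge\alpha\|v\|^2$ for all $v$. Let finitely many orthogonal projections satisfy $\max_\tau\|\Pi_\tau r\|\ge\Gamma_0\|r\|$ for all $r$. Suppose $r_{t+1}=r_t-\eta Av_t$, where $0<\eta\le\eta_0$ and $v_t$ is a longest vector among the $\Pi_\tau r_t$. Then $\|r_t\|\le Ce^{-\alpha\Gamma_0^2\eta t/4}\|r_0\|$.*

*Proof.* The function $\Phi(r)=\frac12\max_\tau\|\Pi_\tau r\|^2$ is convex and homogeneous of degree two. It lies between $\Gamma_0^2\|r\|^2/2$ and $\|r\|^2/2$, and $v_t\in\partial\Phi(r_t)$. Also $\|r_{t+1}\|\le(1+3\eta)\|r_t\|$. Since $\lceil1/\eta\rceil\le2/\eta$ for $\eta\le1$, it suffices to prove
$$\Phi(r_{\lceil1/\eta\rceil})\le e^{-\alpha\Gamma_0^2}\Phi(r_0)$$
for all sufficiently small $\eta$, uniformly over the data, and then iterate.

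Suppose this fails along a sequence of instances with $\eta\to0$ and $\|r_0\|=1$. On the time scale $s=\eta t\in[0,1]$, interpolate $r_t$ linearly and $v_t$ by step functions. By Arzelà–Ascoli and weak compactness, along a subsequence the matrices converge, the functions $\Phi$ converge locally uniformly, the paths $r$ converge uniformly, and the functions $v$ converge weakly in $L^2$.

The limits satisfy $\dot r=-Av$. The subgradient inequality, integrated over any time interval, passes to the limit. Hence $v(s)\in\partial\Phi(r(s))$ almost everywhere. Homogeneity gives $v^\top r=2\Phi(r)$, and so $\|v\|^2\ge2\Gamma_0^2\Phi(r)$.

Both $r$ and $\Phi\circ r$ are Lipschitz. Where both are differentiable, the subgradient inequality at earlier and later times gives
$$(\Phi\circ r)'=v^\top\dot r\le-2\alpha\Gamma_0^2\,\Phi(r).$$
Thus $\Phi(r(1))\le e^{-2\alpha\Gamma_0^2}\Phi(r(0))$ with $\Phi(r(0))>0$, a contradiction. ∎

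The third lemma treats systems that are nearly symmetric in a relative sense.

**Lemma 3.** *Let $N\succ0$, let $A$ be invertible, and let $W$ be symmetric, possibly indefinite. Suppose that for some $c_0>0$,*
$$W\preceq\tfrac54N,\qquad\|N^{-1/2}(WA^{-1}-I)\|\le c_0/8.$$
*Put $\Psi(e)=\frac12e^\top We$ and $r=Ae$. If $v^\top r=v^\top Nv\ge c_0^2\|r\|^2$ and $\eta\in(0,1]$, then*
$$\Psi(e-\eta v)\le\Psi(e)-\tfrac14\eta c_0^2\|r\|^2.$$

*Proof.* We have
$$v^\top We=v^\top r+v^\top(WA^{-1}-I)r\ge v^\top Nv-\tfrac{c_0}8\sqrt{v^\top Nv}\,\|r\|\ge\tfrac78v^\top Nv.$$
Also $\frac{\eta^2}2v^\top Wv\le\frac58\eta\,v^\top Nv$. Expanding $\Psi(e-\eta v)$ proves the claim. ∎

## S2 Convergence above the Critical Rate

*Proof of Theorem 1.* Take $U$ orthonormal. Testing $\mu$ on a constant vector gives $\mu\le1$, so $0<\gamma\le1$. By (2) and (3),
$$\mathbb EN=pI,\qquad\|\mathbb EA\|\le p,\qquad\theta^\top(\mathbb EA)\theta\ge p\gamma\kappa^{-2}\|\theta\|^2.$$
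Apply Lemma 1 with $s=p\gamma/(2\kappa^2)$ to $A$, and with $R=I$ to $N$. With the stated probability,
$$\tfrac p2I\preceq N\preceq\tfrac{3p}2I,\qquad\|A\|\le\tfrac{3p}2,\qquad\theta^\top A\theta\ge\frac{p\gamma}{2\kappa^2}\|\theta\|^2.$$
In particular $\|A^{-1}\|\le2\kappa^2/(p\gamma)$. Put $f^\dagger=U\bar\theta$.

Change variables to $\hat r=N^{-1/2}r$, $\hat v=N^{1/2}v$ and $\hat A=N^{-1/2}AN^{-1/2}$. The gain becomes $2\hat v^\top\hat r-\|\hat v\|^2$. So (1) selects a longest orthogonal projection of $\hat r$ onto the spaces $N^{1/2}U^\top\mathcal H_\tau$, and $\hat r_{t+1}=\hat r_t-\eta\hat A\hat v_t$. By (6), the squared length of this projection is at least
$$\Gamma^2\|r\|^2/\|N\|\ge\Gamma^2\|\hat r\|^2/3.$$
Moreover $\|\hat A\|\le3$ and $v^\top\hat Av\ge\gamma\|v\|^2/(3\kappa^2)$. Lemma 2 applies with $\alpha=\gamma/(3\kappa^2)$ and $\Gamma_0=\Gamma/\sqrt3$. Returning to $e_t=A^{-1}N^{1/2}\hat r_t$ multiplies its constant by at most $3\sqrt3\,\kappa^2/\gamma$.

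Finally, for $f=U\theta$ we have $\bar\theta-\theta=A^{-1}U^\top MPM(y-Pf)$, which gives the second bound. ∎

## S3 Divergence below the Critical Rate

A direction with $x^\top Bx<0$ is not sufficient by itself, since the trees need not move along it. The added paths make every other direction stiff.

*Proof of Theorem 2.*

**Construction.** Number the nodes of $\mathcal G$ by $1,\dots,d$ and give node $i$ the feature value $i$. Let $B$ denote the matrix (2) of $\mathcal G$. Since $\gamma<0$, there is a rational vector $x$ with $x^\top Bx<0$.

As $B$ is entrywise nonnegative, $x$ has entries of both signs. The rational hyperplane $x^\perp$ therefore meets the open positive orthant. It follows that $x^\perp$ has a basis $\mathcal B$ of vectors with positive integer entries. Now normalize $\|x\|=1$.

For $m\in\mathcal B$, take a path on $|m|=\sum_im_i$ nodes, of which $m_i$ have feature value $i$. Give all its edges weight $\omega$. Let the columns of $U$ be the indicators of the feature values. As $\omega\to\infty$, the path's propagation matrix tends to $\mathbf1\mathbf1^\top/|m|$. Its contribution to $\mathbb EA/p$ thus tends to $(p+q/|m|)\,mm^\top/|m|$. Define
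$$Z=\sum_{m\in\mathcal B}\Big(p+\frac q{|m|}\Big)\frac{mm^\top}{|m|},\qquad N_0=\sum_{m\in\mathcal B}\operatorname{diag}(m)\succ0.$$
Then $\ker Z=\operatorname{span}(x)$, and Cauchy–Schwarz gives $0\preceq Z\preceq N_0$.

The instance consists of $\mathcal G$ and $J$ copies of each path, with $f^*=Ux$. On $K$ copies of it, divide $A,N,r$ by $pJK$, and put $\epsilon=1/J$. The mean of $(A,N)$ does not depend on $K$, and as $\omega\to\infty$ it tends to
$$A_\epsilon=Z+\epsilon B,\qquad N_\epsilon=N_0+\epsilon I.$$

**Every admissible tree has an edge.** The indicators of $\{1,\dots,k\}$ for $k\le d$ form a basis of $\mathbb R^d$, and each lies in the space of some stump. By (6), there is $c_0>0$, depending only on $N_0$, such that every admissible tree satisfies $v^\top r=v^\top Nv\ge c_0^2\|r\|^2$ whenever $0\prec N\preceq2N_0$.

**An indefinite potential.** Put
$$W_1=Bxx^\top+xx^\top B^\top-(x^\top Bx)xx^\top,\qquad W=Z+\epsilon W_1.$$
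Then $W$ is symmetric, $W_1x=Bx$, and $x^\top Wx=\epsilon\,x^\top Bx<0$.

Write an arbitrary vector as $e=\beta x+e_\perp$ with $e_\perp\perp x$, and let $r=A_\epsilon e$. The constants $C_i$ below do not depend on $\epsilon$. The identity $x^\top r=\epsilon(\beta\,x^\top Bx+x^\top Be_\perp)$ gives
$$\epsilon|\beta|\le C_1(\|r\|+\epsilon\|e_\perp\|).$$
Since $Z$ is positive definite on $x^\perp$ and $Ze_\perp=r-\epsilon Be$, it follows that
$$\|e_\perp\|\le C_2(\|r\|+\epsilon\|e_\perp\|).$$
For small $\epsilon$ we conclude that $\|e_\perp\|+\epsilon|\beta|\le C_3\|r\|$. In particular $A_\epsilon$ is invertible. Because $(W-A_\epsilon)e=\epsilon(W_1-B)e_\perp$, we obtain
$$\|WA_\epsilon^{-1}-I\|\le C_4\epsilon.$$

Fix $J$ so large that $N_\epsilon\prec2N_0$ and both matrix hypotheses of Lemma 3 hold strictly at $(A_\epsilon,N_\epsilon)$. With the same $W$, all these conditions, including invertibility of $A$ and $N\succ0$, hold on a compact neighborhood of that pair. Next fix $\omega$ so large that the mean of $(A,N)$ lies in the interior of this neighborhood. The pair $(A,N)$ is an average of $K$ independent, identically distributed, bounded pairs. By Hoeffding's inequality, it lies in the neighborhood with probability at least $1-Ce^{-cK}$.

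**Growth.** On this event $e_0=x$, so $\Psi(e_0)<0$. Also $\|Ae\|^2\ge c_1|\Psi(e)|$ for a constant $c_1>0$ that is uniform on the neighborhood. Lemma 3 gives
$$-\Psi(e_t)\ge(1+\tfrac14c_0^2c_1\eta)^t\,|\Psi(e_0)|.$$
Finally, $r_t=(pJK)^{-1}U^\top MP\cdot M(y-Pf^{(t)})$ and $\|U\|^2=O(K)$. Hence
$$\ell(f^{(t)})\ge c_2K\|r_t\|^2\ge c_1c_2K|\Psi(e_t)|,$$
which proves the lower bound.

**EBBS.** Since $A$ is invertible, $MP$ is injective on $\mathcal V$. So $\ell$ is strongly convex on $\mathcal V$ with minimum zero, and $\|\Pi_{\mathcal V}g\|^2\ge c_3\ell(f)$ for some $c_3>0$. An EBBS step satisfies $g^\top h=\|h\|^2\ge\Gamma^2\|\Pi_{\mathcal V}g\|^2$. As $\|MP\|\le1$,
$$\ell(f+\eta h)\le\ell(f)-\tfrac\eta2\|h\|^2\le(1-\tfrac12\eta\Gamma^2c_3)\,\ell(f).\qquad∎$$

## S4 The Worst-Case Critical Rate

**Lemma 4.** *The matrix $T$ satisfies $T_{ij}\ge0$, $\sum_jT_{ij}=1-P_{ii}<1$ and $T_{ij}+T_{ji}\le1$. Identity (4) holds.*

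*Proof.* Let $u$ be column $i$ of $P$. For $j\ne i$ we have $(1+\sum_kw_{jk})u_j=\sum_kw_{jk}u_k$. So the positive maximum of $u$ is attained at $i$, which gives $T_{ij}\ge0$. The row-sum formula is the equation $(QP)_{ii}=1$.

Let $b$ be the difference of the $i$th and $j$th coordinate vectors. Since $Q\succeq w_{ij}bb^\top$, we get $T_{ij}+T_{ji}=w_{ij}b^\top Pb\le1$. Finally,
$$(SQz)_i=P_{ii}z_i+\sum_j(T_{ij}+w_{ij}P_{ij})(z_i-z_j)=z_i-(Tz)_i+\sum_jw_{ij}P_{ij}(z_i-z_j).$$
Multiplying by $z_i$ and summing gives (4). ∎

*Proof of Theorem 3.* It suffices to find the infimum of $\mu$ in each class.

**Weighted graphs: lower bound on $\mu$.** Let $\sigma=\sqrt{\Delta-1}$ and $o_i=\sum_jT_{ij}<1$. By Lemma 4, $\sum_jT_{ji}\le\Delta-o_i$. Hence
$$z^\top Tz\le\frac12\sum_{i,j}T_{ij}\Big(\sigma z_i^2+\frac{z_j^2}\sigma\Big)\le\frac12\sum_i\Big(\sigma o_i+\frac{\Delta-o_i}\sigma\Big)z_i^2\le\sigma\|z\|^2.$$
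The last inequality is strict when $\Delta\ge3$ and $z\ne0$. By (4), $\mu\ge1-\sqrt{\Delta-1}$, strictly if $\Delta\ge3$. For $\Delta=2$ this gives $p_c=0$.

**Weighted graphs: sharpness.** Since $\lambda$ can be absorbed into the weights, we specify $w$ directly. Take a complete $(\Delta-1)$-ary tree with levels $0,\dots,H$, and an integer $b\ge2$. Give the edges between levels $l-1$ and $l$ weight $b^{H+1-l}$. Identify the root with an endpoint of a path on $b^{H+1}$ nodes whose edges have weight $b^{2H+2}$. The maximum degree is $\Delta$.

Join every node to an extra sink by an edge of unit conductance. Then $P_{ii}$ is the effective resistance from $i$ to the sink. By Thomson's principle, it is at most the energy $\sum_e\phi_e^2/w_e$ of any unit flow $\phi$ between them (Lyons & Peres, 2016, Chapter 2). From a node $i$ at level $l$, send the flow up to the root and along the path, with an equal share leaving to the sink at each path node. This gives
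$$P_{ii}\le\sum_{k=1}^lb^{k-H-1}+2b^{-H-1}\le3b^{l-H-1}.$$

If $j$ is the parent of $i$, then $w_{ij}P_{jj}\le3/b$. So both $w_{ij}P_{ij}$ and $T_{ji}$ are at most $3/b$. Since also $P_{ii}\le3/b$, the row-sum formula at $i$ gives $T_{ij}\ge1-3\Delta/b$.

Let $z=(\Delta-1)^{-l/2}$ on level $l$ for $1\le l\le H$, and let $z=0$ on the path. Then $\|z\|^2=H$, and the products $z_iz_j$ over tree edges sum to $(H-1)\sqrt{\Delta-1}$. By (4),
$$\limsup_{b\to\infty}\mu\le1-(1-1/H)\sqrt{\Delta-1}.$$
Letting $H\to\infty$ completes the weighted case.

**Unweighted graphs: lower bound on $\mu$.** Put $G_{ij}=\lambda P_{ij}$ and $\delta=\Delta^{-1/3}$. Summing over ordered adjacent pairs, (4) reads
$$z^\top SQz=\|z\|^2-\sum_{(i,j)}\Big[T_{ij}z_iz_j-\tfrac12G_{ij}(z_i-z_j)^2\Big].$$
Call $i$ *low* if $G_{ii}\le2\delta$, and *high* otherwise. Recall that a nonnegative matrix with row sums at most $1$ and column sums at most $c$ has norm at most $\sqrt c$. We bound the sum separately on four classes of pairs.

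1. *$i$ is low.* Then $T_{ij}\le2\delta$, so the contribution is at most $\sqrt{2\delta\Delta}\,\|z\|^2$.
2. *$i$ is high and $j$ is low.* The contribution is at most $\sqrt\Delta\,\|z_{\rm high}\|\|z_{\rm low}\|\le\frac12\sqrt\Delta\,\|z\|^2$.
3. *Both are high and $G_{ij}\le\delta$.* Then $T_{ji}=G_{jj}-G_{ij}\ge\delta$. Each $j$ thus has at most $1/\delta$ such neighbors $i$, and the contribution is at most $\delta^{-1/2}\|z\|^2$.
4. *Both are high and $G_{ij}>\delta$.* Completing the square in $z_j-z_i$ bounds the summand by $(T_{ij}+T_{ij}^2/(2\delta))z_i^2$. The contribution is at most $(1+1/(2\delta))\|z\|^2$.

Adding these bounds gives $\mu\ge-\frac12\sqrt\Delta-3\Delta^{1/3}$.

**Unweighted graphs: sharpness.** Take a star with hub $o$ and $\Delta$ leaves. For a leaf $i$,
$$P_{oi}=\frac\lambda{1+\lambda(\Delta+1)}\le\frac1\Delta,\qquad T_{io}=1-P_{ii}=1-\frac{1+\lambda P_{oi}}{1+\lambda}\ge1-\frac1\lambda-\frac1\Delta.$$
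With $z_o=1$ and $z_i=\Delta^{-1/2}$, identity (4) gives
$$2\mu\le2-\sqrt\Delta\,(1-1/\lambda-1/\Delta)+\lambda.$$
Choosing $\lambda=\Delta^{1/4}$ yields $\mu\le-\frac12\sqrt\Delta+O(\Delta^{1/4})$. ∎

## S5 Convergence of the Corrected Method

*Proof of Theorem 4.* Take $U$ orthonormal and $R=P-qS$, which satisfies the hypotheses of Lemma 1. Then
$$W\triangleq\mathbb EA=p^2U^\top P^2U,\qquad p^2\kappa^{-2}I\preceq W\preceq p^2I.$$
Apply Lemma 1 to $A$ and $N$ with $s=p^2\Gamma/(20\kappa^2)$. Outside an event whose probability is the exponential term in the statement,
$$0.95\,pI\preceq N\preceq1.05\,pI,\qquad\|A^{-1}\|\le\frac{20\kappa^2}{19p^2},\qquad\|WA^{-1}-I\|\le\frac\Gamma{19}.$$
By (6), the hypotheses of Lemma 3 hold with $c_0^2=\Gamma^2/(1.05p)$. Furthermore,
$$\|Ae\|^2\ge(19/20)^2\|We\|^2\ge(19/20)^2\cdot2p^2\kappa^{-2}\,\Psi(e).$$
Each step therefore multiplies $\Psi$ by at most $1-\eta p\Gamma^2/(3\kappa^2)$. With $f^\ddagger=U\bar\theta$ we have $\Psi(e_t)=\frac{p^2}2\|P(f^{(t)}-f^\ddagger)\|^2$. This proves the first bound.

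Let $f^\circ$ minimize $\|Pf-y\|$ over $\mathcal V$. Put $\varepsilon=y-Pf^\circ$ and $\zeta=U^\top MRM\varepsilon$. Then $\mathbb E\zeta=p^2U^\top P\varepsilon=0$. As in (7), switching $\xi_k$ changes $\zeta$ by a vector $D_k$ with
$$\|D_k\|^2\le2\nu\Big(\varepsilon_k^2+\sum_jR_{kj}\varepsilon_j^2\Big).$$
For independent Bernoulli variables, the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\mathbb E\|\zeta-\mathbb E\zeta\|^2\le pq\sum_k\mathbb E\|D_k\|^2$. Thus $\mathbb E\|\zeta\|^2\le\nu\|\varepsilon\|^2$. By Markov's inequality, $\|\zeta\|^2\le\sqrt\nu\,\|\varepsilon\|^2$ with probability at least $1-\sqrt\nu$.

Now $f^\ddagger-f^\circ=UA^{-1}\zeta$, the vector $\varepsilon$ is orthogonal to $P\mathcal V$, and $\|PUW^{-1}\|\le\kappa/p^2$. Therefore
$$\|Pf^\ddagger-y\|^2-\|\varepsilon\|^2=\|PUW^{-1}(WA^{-1})\zeta\|^2\le\frac{2\kappa^2}{p^4}\|\zeta\|^2,$$
which gives the second bound. ∎

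## S6 Details of the Unweighted Example

*Proof of Proposition 1.* With a binary feature, the space of the stump is all of $\mathcal V$. So (5) becomes $e_{t+1}=(I-\eta N^{-1}A)e_t$.

Let $F=U^\top BU$ on one copy of the instance, and suppose $\det F<0$. As $K\to\infty$, the matrix $N^{-1}A$ converges in probability to $(U^\top U)^{-1}F$, which has a simple negative eigenvalue. Choose $f^*=U\theta^*$ with $\theta^*$ not orthogonal to the corresponding left eigenvector. With probability tending to one, $A$ is invertible and $N^{-1}A$ has a left eigenvector $u$ with eigenvalue $-\rho<0$ and $u^\top e_0\ne0$. Then $u^\top e_t=(1+\eta\rho)^tu^\top e_0$. Since $MP$ is injective on $\mathcal V$, the loss grows exponentially. It remains to show that $\det F<0$.

Let $\chi$ be the indicator of the marked nodes and let $s_i=1+\lambda n_i$. Use the basis $(\mathbf1,\ s_1\chi-\lambda\mathbf1)$. On the star the second basis vector equals $Q\chi$, the hub has $P_{oo}=(1+\lambda)/s_1$, and the trace of $P$ is
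$$t_1=1+\frac{n_1-2}{1+\lambda}+\frac1{s_1}.$$
The star therefore contributes
$$F_{\rm star}=\begin{pmatrix}pn_1+qt_1&p+q(1+\lambda)/s_1\\ p+q(1+\lambda-\lambda t_1)&p+q(1+\lambda)(1-\lambda/s_1)\end{pmatrix}.$$

On the clique, $B$ acts as $\beta=p+q(1+\lambda)/s_2$ on constants and as $(p+q(1+\lambda))/s_2^2$ on their orthogonal complement. With $j=1+\lambda(n_1-n_2)$, the clique contributes
$$F_{\rm clique}=\beta\begin{pmatrix}n_2&j\\ j&j^2/n_2\end{pmatrix}+\big(p+q(1+\lambda)\big)\frac{s_1^2}{s_2^2}\Big(1-\frac1{n_2}\Big)\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

In case 1, to two decimal places,
$$F=\begin{pmatrix}1394.07&-118.91\\-384.64&24.91\end{pmatrix},$$
so $\det F<1395\cdot25-118\cdot384<0$.

In case 2, $j=-2\sqrt\Delta+O(1)$. Put $\psi=\frac\lambda{1+\lambda}\,q\sqrt\Delta$, so that $\psi\ge\frac{\lambda a}{1+\lambda}>4$. Uniformly over the stated range of $p$,
$$F_{11}=\Delta\Big(2p+\frac q{1+\lambda}+o(1)\Big),\qquad F_{22}=6p+2q(1+\lambda)+o(1),$$
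$$F_{12}=-\sqrt\Delta\,\big(2p+o(1)\big),\qquad F_{21}=-\sqrt\Delta\,\big(2p+(1+o(1))\psi\big).$$
Since $q=o(\psi)$, we get $\det F/\Delta=8p^2-(2p+o(1))\psi$, which is negative for large $\Delta$. ∎
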